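\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\tH}{\tilde{\mathbf{H}}}

\title{Global Convergence of PNKH-B:\\ A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
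We present a short convergence proof for PNKH-B, the projected Newton-Krylov
method of Kan, Wu Fung, and Ruthotto. Their main theorem asserts that the
iterates converge to a stationary point. Taken literally, this is false: we
give a smooth problem on a compact box that meets every hypothesis and on which
the iterates accumulate along a segment. Under the same hypotheses, we prove
global convergence in its customary sense: the projected gradient tends to
zero, and every accumulation point is stationary. The proof compares the trial
step with one explicit feasible step. The resulting inequality controls the
line search, the decrease of the objective, and stationarity at once, so no
auxiliary lemmas are needed. We recover the literal conclusion when the
iterates have an accumulation point and either that point is an isolated
stationary point or the objective is analytic.
\end{abstract}

\noindent\textbf{Key words.} projected Newton-Krylov method, bound constraints,
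global convergence, Cauchy point

\smallskip
\noindent\textbf{AMS subject classifications.} 49M15, 65K05, 90C26

\section{Introduction}\label{sec:intro}
We study the convergence of PNKH-B, which Kan, Wu Fung, and Ruthotto~\cite{KWR}
designed for the problem
\begin{equation}\label{eq:prob}
  \min_{\bfx} f(\bfx) \quad\text{subject to}\quad \bfx\in C=[\bfl,\bfu].
\end{equation}
Here, $f:\R^n\to\R$ is smooth and the bounds may be infinite. A point
$\bfx\in C$ is \emph{stationary} if $\nabla f(\bfx)^\top(\bfz-\bfx)\ge0$ for all
$\bfz\in C$. With $\bfg_k=\nabla f(\bfx_k)$, the method computes
\begin{equation}\label{eq:iter}
  \bfx_{k+1}=\Pi_{\|\cdot\|_{\tH_k}}\big(\bfx_k-\mu_k\bfH_k^{-1}\bfg_k\big).
\end{equation}
In this formula, $\bfH_k^{-1}$ is the pseudoinverse of a low-rank approximation
$\bfH_k$ of the Hessian, $\tH_k$ is a positive definite extension of $\bfH_k$,
and $\Pi$ projects onto $C$ in the norm
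$\|\bfv\|_{\tH_k}=(\bfv^\top\tH_k\bfv)^{1/2}$. Unlabeled norms are Euclidean.

The main theorem of that paper \cite[Theorem~4.1]{KWR} assumes that $f$ is
twice differentiable with Lipschitz gradient, that its infimum on $C$ is
attained, and that the $\tH_k$ are uniformly positive definite. It concludes
that $\{\bfx_k\}_k$ converges to a stationary point. \emph{We do not prove this
literal statement, because it is false.} The iterates can oscillate forever in
a compact box, and they can escape to infinity in an unbounded one.

In this paper, we keep the hypotheses and prove the corrected conclusion that
the projected gradient tends to zero along the whole sequence, with an explicit
bound. In particular, every accumulation point is stationary. The proof uses
only the definition of the projection as a minimizer and Taylor's bound for
$f$.

Section~\ref{sec:related} compares the argument with earlier ones, and
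Section~\ref{sec:method} specifies the method. Section~\ref{sec:proof} contains
the theorem, its proof, and sufficient conditions for convergence of the
iterates themselves. Section~\ref{sec:counter} gives three counterexamples, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Stationarity of accumulation points is well known for projected variable metric
methods with bounded metrics, and we claim no novelty for this type of result.
The existing proofs can be grouped by how they pass from a small step to
approximate stationarity.

One approach argues through fixed points. The proof in~\cite{KWR}, modeled on
Lee, Sun, and Saunders~\cite{LSS}, has three lemmas: a descent inequality
obtained from the projection theorem, a step size estimate, and the
identification of fixed points with stationary points. It then infers
convergence of the iterates from $\bfx_{k+1}-\bfx_k\to\mathbf0$. This inference
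is invalid, as Salzo \cite[Section~1.2]{Salzo} already pointed out
for~\cite{LSS}.

A second approach is complete. After the descent inequality and the step size
estimate, it adds a separate argument for stationarity. This can be a
monotonicity lemma for the length of the projected step as a function of the
step size \cite[Lemma~2.2]{CM}, \cite[Lemma~3.5]{Salzo}, a lemma comparing the
steps in two metrics \cite[Lemma~3]{TY}, or a passage to the limit in the
optimality conditions of the subproblems~\cite{ABS}. The analysis closest to
our setting is that of Lee and Wright~\cite{LW}. With exact subproblem
solutions, Variant~1 of their Algorithm~2 produces the trial points
of~\eqref{eq:iter}, although it uses a different acceptance test. They obtain
an $O(1/\sqrt k)$ stationarity rate in a more general framework.

A third approach, standard for trust region methods, compares the step with a
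Cauchy point built from the projected gradient; see~\cite{CGT,BMT}. We borrow
this idea. The simplification is that, if the quadratic term of the model is
kept, this one comparison also supplies the descent inequality and the strict
Armijo condition. Hence we need no optimality conditions for the projection, no
lemma on fixed points, monotonicity, or change of metric, and no limit of
subproblems.

Descent methods with nonconvergent trajectories are also known. Examples are
the ``Mexican hat'' discussed by Absil, Mahony, and Andrews~\cite{AMA}, its
version for discrete iterations by Besan\c{c}on and Le~\cite{BL}, and the
convex examples of Bolte and Pauwels~\cite{BP}. Our first counterexample shares
with the Mexican hat the use of a flat function that decreases along a curve of
infinite length. In addition, it has to control the metric that PNKH-B derives
from the Hessian.

\section{PNKH-B}\label{sec:method}
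In this section, we recall the method and its variants. As in the analysis
of~\cite{KWR}, projections are exact and stopping tolerances are ignored. The
method stops if it reaches a stationary point.

\subsection{Outline of PNKH-B}\label{sec:outline}
Lanczos tridiagonalization of rank $l$, started from the gradient, yields a
matrix $\bfV_k$ with orthonormal columns whose range contains $\bfg_k$, together
with $\bfT_k=\bfV_k^\top\nabla^2f(\bfx_k)\bfV_k$. For a fixed shift $c>0$, set
\begin{equation}\label{eq:metric}
  \bfH_k=\bfV_k\bfT_k\bfV_k^\top,\qquad
  \bfH_k^{-1}=\bfV_k\bfT_k^{-1}\bfV_k^\top,\qquad
  \tH_k=\bfH_k+c(\bfI-\bfV_k\bfV_k^\top).
\end{equation}
Then $\tH_k\bfH_k^{-1}\bfg_k=\bfV_k\bfV_k^\top\bfg_k=\bfg_k$. Expanding the
squared distance $\|\bfd+\mu\bfH_k^{-1}\bfg_k\|_{\tH_k}^2$ therefore shows that
the trial step in~\eqref{eq:iter} for the step size $\mu$ is
\begin{equation}\label{eq:step}
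  \bfd_k(\mu)=\argmin_{\bfd:\ \bfx_k+\bfd\in C}\
  \bfg_k^\top\bfd+\frac1{2\mu}\|\bfd\|_{\tH_k}^2 .
\end{equation}
Given $\alpha\in(0,1)$, the step size $\mu_k$ is the first of
$\mu=1,\frac12,\frac14,\ldots$ for which $\bfd=\bfd_k(\mu)$ satisfies
\begin{equation}\label{eq:armijo}
  f(\bfx_k+\bfd)<f(\bfx_k)+\alpha\,\bfg_k^\top\bfd .
\end{equation}
We write $\bfd_k=\bfd_k(\mu_k)=\bfx_{k+1}-\bfx_k$.

We measure stationarity at $\bfx\in C$ by the projected gradient
\[
  \bfp(\bfx)=\max\{\min\{\bfx-\nabla f(\bfx),\bfu\},\bfl\}-\bfx .
\]
Its $i$th entry is $-\partial_if(\bfx)$, shortened if necessary to respect the
bounds. Thus $\bfp$ is continuous, it vanishes exactly at the stationary
points, and
\begin{equation}\label{eq:p}
  \bfx+\bfp(\bfx)\in C,\qquad
  \nabla f(\bfx)^\top\bfp(\bfx)\le-\|\bfp(\bfx)\|^2 .
\end{equation}

\subsection{Variants with an Estimated Active Set}\label{sec:variants}
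Two variants in~\cite{KWR} partition the variables. The \emph{boundary index}
declares a variable active if it is within $\epsilon>0$ of a bound. The
\emph{augmented index} also requires that the negative gradient point toward
that bound. The matrices $\bfH_k$ and $\tH_k$ are then block diagonal. The
inactive block is built as in~\eqref{eq:metric}, and the active block is
$\nu_k\bfI$ with $\nu_k>0$. The identity $\tH_k\bfH_k^{-1}\bfg_k=\bfg_k$ holds
in each block, so~\eqref{eq:step} remains valid. It also remains valid if a
symmetric approximate Hessian replaces $\nabla^2f(\bfx_k)$.

\section{Proof of Global Convergence}\label{sec:proof}
We begin with the corrected theorem. Its hypotheses are those of
\cite[Theorem~4.1]{KWR}.

\begin{theorem}[Global Convergence]\label{thm:main}
Suppose
\begin{enumerate}
\item $f$ is twice differentiable and its gradient has Lipschitz constant
  $L>0$;
\item $f$ attains its infimum $f_*$ on the box $C$;
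\item the matrices in~\eqref{eq:metric} satisfy $\tH_k\succeq s\bfI$ for all
  $k$, where $s>0$.
\end{enumerate}
Let $M=\max\{1,L,c\}$ and $\bar\mu=\min\{1,(1-\alpha)s/(2L)\}$. Then, for every
$\bfx_0\in C$, PNKH-B either stops at a stationary point or generates an
infinite sequence with
\begin{equation}\label{eq:sum}
  \sum_{k=0}^\infty\Big(s\|\bfd_k\|^2+\frac{\bar\mu}{M}\|\bfp(\bfx_k)\|^2\Big)
  \le\frac2\alpha\big(f(\bfx_0)-f_*\big).
\end{equation}
In particular, $\bfp(\bfx_k)\to\mathbf0$,
$\min_{j<k}\|\bfp(\bfx_j)\|=O(1/\sqrt k)$, and every accumulation point of
$\{\bfx_k\}_k$ is a stationary point of~\eqref{eq:prob}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\nabla^2f\preceq L\bfI$, \eqref{eq:metric} gives $\tH_k\preceq M\bfI$.
Let $\bfp=\bfp(\bfx_k)\ne\mathbf0$, $\mu\in(0,1]$, and $\bfd=\bfd_k(\mu)$. The
step $(\mu/M)\bfp$ is feasible in~\eqref{eq:step} because $\mu/M\le1$.
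Comparing it with the minimizer $\bfd$ and using~\eqref{eq:p}, we obtain
\begin{equation}\label{eq:key}
  \bfg_k^\top\bfd+\frac{s}{2\mu}\|\bfd\|^2
  \le\frac\mu M\,\bfg_k^\top\bfp+\frac{\mu}{2M}\|\bfp\|^2
  \le-\frac{\mu}{2M}\|\bfp\|^2 .
\end{equation}
If $\mu\le(1-\alpha)s/L$, then Taylor's bound
$f(\bfx_k+\bfd)\le f(\bfx_k)+\bfg_k^\top\bfd+\frac L2\|\bfd\|^2$
and~\eqref{eq:key} yield
\[
  f(\bfx_k+\bfd)-f(\bfx_k)-\alpha\,\bfg_k^\top\bfd
  \le(1-\alpha)\Big(\bfg_k^\top\bfd+\frac{s}{2\mu}\|\bfd\|^2\Big)<0 .
\]
So the halving stops, with $\bar\mu\le\mu_k\le1$. By~\eqref{eq:armijo}
and~\eqref{eq:key},
\begin{equation}\label{eq:decrease}
  f(\bfx_k)-f(\bfx_{k+1})>-\alpha\,\bfg_k^\top\bfd_k
  \ge\frac\alpha2\Big(s\|\bfd_k\|^2+\frac{\bar\mu}{M}\|\bfp(\bfx_k)\|^2\Big).
\end{equation}
Summing over $k$ gives~\eqref{eq:sum}. The remaining claims follow
from~\eqref{eq:sum} and the continuity of $\bfp(\cdot)$.
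\end{proof}

At iteration $k$, the proof uses the matrices only through~\eqref{eq:step} and
$s\bfI\preceq\tH_k\preceq M\bfI$ with $M\ge1$. It therefore covers all variants
in Section~\ref{sec:variants} if $M$ in the $k$th term of~\eqref{eq:sum} is
replaced by $M_k=\max\{1,\|\tH_k\|\}$. When the $M_k$ are bounded, all
conclusions persist. More generally, the limit of any convergent subsequence
along which $M_k$ is bounded is stationary. Without partitioning, this includes
every approximate Hessian that is a continuous function of $\bfx$, such as the
Gauss-Newton matrix. Section~\ref{sec:ex3} shows that some restriction on $M_k$
is necessary.

The proof of the theorem is complete at this point. As a supplement, we give
conditions under which the literal conclusion of~\cite{KWR} holds. The
arguments are standard; see~\cite{MS} for (a) and~\cite{AMA,ABS} for (c).

\begin{corollary}[Convergence of the Iterates]\label{cor:iterates}
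In the setting of Theorem~\ref{thm:main}, an infinite sequence $\{\bfx_k\}_k$
converges to the stationary point $\bfx_*$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\bfx_*$ is an accumulation point that is isolated among the
  stationary points;
\item[(b)] $f$ is convex and $\bfx_*$ is its only minimizer on $C$;
\item[(c)] $\bfx_*$ is an accumulation point and $f$ is real analytic.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:iterates}]
(a) For all small $r>0$, the compact shell $r\le\|\bfx-\bfx_*\|\le2r$ contains
no stationary point, and hence only finitely many iterates. The steps are
eventually shorter than $r$ by~\eqref{eq:sum}, so they cannot cross the shell.
As $\|\bfx_k-\bfx_*\|<r$ holds infinitely often, it holds for all large $k$.

(b) If a closed proper convex function has one nonempty bounded sublevel set,
then all its sublevel sets are bounded \cite[Corollary~8.7.1]{Rock}. Applied to
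$f$ plus the indicator function of $C$, this shows that the iterates are
bounded. Each accumulation point is stationary and thus equals $\bfx_*$.

(c) We use the \L ojasiewicz inequality \cite[Theorem~3.1]{BDL} for $f$ plus
the indicator function of $C$. It provides $r,K>0$ and $\theta\in[0,1)$ such
that
\[
  |f(\bfx)-f(\bfx_*)|^\theta\le K\|\nabla f(\bfx)+\bfv\|
\]
whenever $\bfx\in C$, $\|\bfx-\bfx_*\|<r$, $f(\bfx)\ne f(\bfx_*)$, and $\bfv$
lies in the normal cone of $C$ at $\bfx$. The numbers
$e_k=f(\bfx_k)-f(\bfx_*)$ and $\delta_k=\|\bfd_k\|$ are positive and tend to
zero. By optimality in~\eqref{eq:step}, the vector
$-\bfg_{k-1}-\tH_{k-1}\bfd_{k-1}/\mu_{k-1}$ is normal to $C$ at $\bfx_k$. Thus
$\|\bfx_k-\bfx_*\|<r$ implies $e_k^\theta\le K(L+M/\bar\mu)\delta_{k-1}$. In
that case, concavity and~\eqref{eq:decrease} give
\[
  e_k^{1-\theta}-e_{k+1}^{1-\theta}
  \ge(1-\theta)\frac{e_k-e_{k+1}}{e_k^\theta}
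  \ge\kappa\frac{\delta_k^2}{\delta_{k-1}}
  \ge\kappa(2\delta_k-\delta_{k-1}),
  \qquad\kappa=\frac{(1-\theta)\alpha s}{2K(L+M/\bar\mu)} .
\]
Hence $E_k=\|\bfx_k-\bfx_*\|+\delta_{k-1}+e_k^{1-\theta}/\kappa$ satisfies
$E_{k+1}\le E_k$ whenever $E_k<r$. Since $\liminf_kE_k=0$, we conclude that
$E_k\to0$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
We give three examples, all with exact Hessians. The first two use no
partitioning, satisfy hypotheses 1--3, and refute the literal statement of
\cite[Theorem~4.1]{KWR}. The third concerns the active set variants.

\subsection{Example 1: Oscillation in a Compact Box}\label{sec:ex1}
\paragraph{Model Description.}
Let $\alpha\in(0,1)$ and $c>0$ be arbitrary, and take rank $l=1$. We first
construct a function of $\bfz=(t,y)$ whose unit gradient steps follow the curve
$y=\sin(1/t)$. For $t>0$, define
\[
  h(t)=e^{-1/t},\quad \sigma(t)=\sin(1/t),\quad
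  b(t)=\sigma(t)-\sigma\big(t-h(t)\big),\quad a(t)=h(t)-\sigma(t)b'(t).
\]
Here $0<h(t)<t/2$ and $b(t)=h(t)\int_0^1\sigma'(t-\tau h(t))\,d\tau$. So each
derivative of $a$ and $b$, including that of order zero, is
$O(t^{-m}e^{-1/t})$ as $t\downarrow0$ for some $m$. Extended by zero for
$t\le0$, both functions are therefore $C^\infty$, and so is
\[
  \varphi(t,y)=y\,b(t)+\int_0^ta(\tau)\,d\tau .
\]
At $\bfz=(t,\sigma(t))$ we have $\nabla\varphi(\bfz)=(h(t),b(t))\ne\mathbf0$,
and hence
\begin{equation}\label{eq:curve}
  \bfz-\nabla\varphi(\bfz)=\big(t-h(t),\ \sigma(t-h(t))\big).
\end{equation}
Since $\nabla^2\varphi$ vanishes at $t=0$, we can fix $t_0\in(0,1)$ such that
$\|\nabla^2\varphi\|\le1-\alpha$ on $[0,t_0]\times[-1,1]$.

A third variable $w$ controls the metric. Near the box
$C=[-2,2]^2\times[0,1]$, let
\[
  f(\bfz,w)=c\Big(\varphi(\bfz)+w+\tfrac12\rho(\bfz)w^2\Big),\qquad
  \rho=1+\|\nabla\varphi\|^2-\nabla\varphi^\top(\nabla^2\varphi)\nabla\varphi .
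\]
We extend $f$ to $\R^3$ by a smooth compactly supported cutoff. Hypotheses 1
and 2 then hold. The starting point is $\bfx_0=(t_0,\sigma(t_0),0)$.

\paragraph{Results.}
Suppose $\bfx_k=(\bfz_k,0)$ with $\bfz_k=(t_k,\sigma(t_k))$ and
$0<t_k\le t_0$. Evaluating $\varphi$ and $\rho$ at $\bfz_k$, we find
\[
  \bfg_k=c(\nabla\varphi,1),\qquad
  \nabla^2f(\bfx_k)=c\diag(\nabla^2\varphi,\rho),\qquad
  \bfT_k=\frac{\bfg_k^\top\nabla^2f(\bfx_k)\bfg_k}{\|\bfg_k\|^2}=c .
\]
Thus $\tH_k=c\bfI$, and the projection is Euclidean. By~\eqref{eq:curve}, only
the last coordinate of $\bfx_k-\bfg_k/c$ violates a bound, so
$\bfd_k(1)=(-\nabla\varphi,0)$. The segment from $\bfz_k$ to
$\bfz_k-\nabla\varphi$ lies in $[0,t_0]\times[-1,1]$, which gives
\[
  f(\bfx_k+\bfd_k(1))-f(\bfx_k)\le-c\,\frac{1+\alpha}2\|\nabla\varphi\|^2
  <-c\,\alpha\|\nabla\varphi\|^2=\alpha\,\bfg_k^\top\bfd_k(1).
\]
The unit step is accepted. By induction, hypothesis 3 holds with $s=c$, and
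\[
  \bfx_k=\big(t_k,\ \sin(1/t_k),\ 0\big),\qquad t_{k+1}=t_k-h(t_k).
\]
The $t_k$ decrease to zero because $h$ has no positive root. Hence
$1/t_k\to\infty$, while $1/t_{k+1}-1/t_k\le2h(t_k)/t_k^2\to0$. It follows that
the iterates accumulate at every point of the segment
$\{0\}\times[-1,1]\times\{0\}$ and do not converge.

\subsection{Example 2: Escape to Infinity with Full Rank}\label{sec:ex2}
\paragraph{Model Description.}
Let $n=l=1$, $C=[-1,\infty)$, $x_0=0$, and $\alpha\le1/4$. Choose $\psi$ with
\[
  \psi'(x)=-\log(1+e^{-x})+\frac{\sin(2\pi e^x)}{2\pi(1+e^x)},\qquad
  \psi''(x)=\frac{1+e^x\cos(2\pi e^x)}{1+e^x}
            -\frac{e^x\sin(2\pi e^x)}{2\pi(1+e^x)^2}.
\]
Then $|\psi''|\le2$, and $\psi$ is bounded on $[0,\infty)$ since $\psi'$ is
integrable there. We obtain $f$ by subtracting from $\psi$ a smooth bump
supported in $[-\frac32,-\frac12]$, so large that
$f(-1)<\inf_{[0,\infty)}\psi$. The infimum on $C$ is then attained in $[-1,0]$,
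and hypotheses 1 and 2 hold.

\paragraph{Results.}
For an integer $j\ge1$, let $\delta=\log(1+1/j)$. Then $f'(\log j)=-\delta$ and
$f''(\log j)=1$, so the unit step leads from $\log j$ to $\log(j+1)$. Between
these points, the bound $\log(1+e^{-x})\ge1/(1+e^x)$ gives
\[
  -f'(x)\ge\frac{1-1/(2\pi)}{1+e^x}>\frac{3}{4(j+2)}\ge\frac1{4j}
  \ge\alpha\delta .
\]
The objective thus drops by more than $\alpha\delta^2$, and the step is
accepted. Hence $\tH_k=1$ for all $k$ and $x_k=\log(k+1)\to\infty$.

The same happens for every $n=l$ with the objective $\sum_{i=1}^n i\,f(x_i)$ on
$[-1,\infty)^n$. At each iterate, the Hessian is $\diag(1,\ldots,n)$ and the
gradient has no zero entry. The Krylov subspace is therefore $\R^n$, and each
coordinate takes the step above.

\subsection{Example 3: An Unbounded Active Set Scaling}\label{sec:ex3}
\paragraph{Model Description.}
The experiments in~\cite{KWR} choose $\nu_k$ so that the active and inactive
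parts of $\bfH_k^{-1}\bfg_k$ have equal maximum norm. We apply this rule, with
either index, to the strongly convex problem
\[
  f(y,w)=y^2+\cos y+\tfrac12(w+1)^2,\qquad C=\R\times[0,\infty).
\]
Hypotheses 1 and 2 hold, and the only stationary point is the origin. We start
from a point with $0<y_0<w_0\le\min\{\epsilon,1\}$.

\paragraph{Results.}
Suppose $0<y_k<w_k\le\min\{\epsilon,1\}$. Then only $w$ is active, and
\[
  \bfH_k^{-1}\bfg_k=(N_k,N_k),\qquad
  N_k=\frac{2y_k-\sin y_k}{2-\cos y_k},\qquad
  \tH_k=\diag\Big(2-\cos y_k,\ \frac{w_k+1}{N_k}\Big).
\]
Since $y\cos y<\sin y<2y$ on $(0,1]$, we have $0<N_k<y_k$, and so
$\tH_k\succeq\bfI$. The line search terminates by the discussion after the
proof of Theorem~\ref{thm:main}. Whatever $\mu_k\in(0,1]$ it selects, the point
$(y_k-\mu_kN_k,\,w_k-\mu_kN_k)$ is feasible and again satisfies the assumed
inequalities. Thus $w_k-y_k=w_0-y_0>0$ for all $k$. Both coordinates decrease,
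so the iterates converge, but their limit is not stationary. Uniform positive
definiteness alone therefore does not suffice for these variants. Capping
$\nu_k$ by a constant bounds $M_k$ and restores the conclusions of
Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of~\cite{KWR}, the single comparison~\eqref{eq:key} shows
that the line search of PNKH-B terminates, that the projected gradients are
square summable, and that all accumulation points are stationary. Convergence
of the iterates themselves fails under these hypotheses, but holds in the cases
of Corollary~\ref{cor:iterates}. We have not decided whether it holds for every
convex objective with more than one minimizer.

\end{document}
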